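# Concentration of Stochastic System Trajectories Uniformly over Inputs and Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the deviation of a nonlinear stochastic system from its deterministic counterpart for all inputs and all initial states in a ball at once, so that both may be chosen after the noise is known. We assume additive noise, a time-varying contraction condition in a state-independent metric, and an input that changes the drift by a bounded amount. No Lipschitz constant enters the bounds. For dimension $n$, noise level $\sigma$, input bound $U$, horizon $T$ and Euclidean contraction rate zero, uniformity over inputs adds a term of order $(n\sigma^2UT^2)^{1/3}$ to the known radius. The worst-case tube therefore shrinks like $\sigma^{2/3}$ instead of $\sigma$. If the input sees the noise only $\tau$ time units ahead, this term is capped at $(n\tau)^{1/4}(\sigma UT)^{1/2}$. Uniformity over initial states in a ball of radius $R$ multiplies the dimension in the known radius by $\log(2+R/(\sigma\sqrt{nT}))$. In this constant-coefficient setting, for $n\ge2$ and failure probability at most $1/2$, all three orders are optimal in the worst case over drifts.

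## I. Introduction

A safety certificate for a robot or a vehicle often has to cover both random noise and bounded disturbances of unknown statistics. A convenient approach treats them separately. Deterministic reachability handles the bounded part, and a *probabilistic tube* around each deterministic trajectory absorbs the noise [2], [3].

Contraction theory supplies such tubes for nonlinear systems. Mean-square bounds were obtained by Pham, Tabareau and Slotine [4], and containment estimates by Pham, Mallein and Slotine [5]. Jafarpour, Liu and Chen reached the tight order $\sigma\sqrt{n+\log(1/\delta)}$ at probability level $1-\delta$, first for states [2] and then for trajectories [3]. Liu, Ma, Yu and Chen [1] extended both results to time-varying contraction rates and metrics.

These guarantees fix the input and the initial state first, and the exceptional set of noise paths may depend on both. Consequently, they do not cover a disturbance that is correlated with later noise, such as the reaction of a lead vehicle to a gust that has not yet reached its follower. For linear systems the order of quantifiers is irrelevant, since the deviation depends on neither the input nor the initial state. For nonlinear systems it leaves a question: *how wide must a tube be to hold for all trajectories at once?*

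Several earlier works are related. Anticipating controls have been studied through duality and pathwise Hamilton–Jacobi equations [6], [7]. Chaining over initial states is an established tool for stochastic flows [8], and Chemnitz, Engel and Scheutzow [9] control flows with shear by bounding stochastic integrals uniformly over rotation angles. Sharifnassab and Golestani [10] showed that a convex gradient flow can amplify a small cumulative perturbation without bound by turning the error. To our knowledge, the order of a uniform tube has not been determined.

In this paper, we bound such tubes under the time-varying contraction condition of [1], for additive noise and inputs of bounded effect. Theorem 1 covers all inputs and a ball of initial states, and Theorem 2 gives a smaller radius under limited preview of the noise. Theorems 3 and 4 show that both bounds are optimal up to universal constants, in the worst case over drifts, for $n\ge2$, constant coefficients and rate zero. In particular, there are systems whose deterministic reachable set at time $T$ is arbitrarily small, while an anticipating input drives the noisy state to a distance of order $\sigma^{2/3}$.

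*Notations:* We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M=\sqrt{x^{\mathsf T}Mx}$ and $s_+=\max(s,0)$. The letter $C$ denotes a universal constant, and $a\asymp b$ means $b/C\le a\le Cb$. A ball of radius $R$ in $\mathbb R^n$ contains an $\epsilon$-net with at most $(1+2R/\epsilon)^n$ points and an $\epsilon$-separated set with at least $(R/\epsilon)^n$ points.

## II. Problem Formulation and Preliminaries

On the interval $[0,T]$, we study the stochastic system
$$\mathrm dX_t=f(X_t,u_t,t)\,\mathrm dt+g_t\,\mathrm dW_t \tag{1}$$
in $\mathbb R^n$ and its noise-free version
$$\dot x_t=f(x_t,u_t,t). \tag{2}$$
Here $W$ is a Wiener process for a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions, and $g_t$ is deterministic, measurable and bounded. The drift is Borel and is $C^1$ in $x$, and both $f(0,u,t)$ and $J=\partial f/\partial x$ are bounded. An *input* is a Borel map $u:[0,T]\to\mathcal U\subset\mathbb R^p$.

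The process $X_t-\int_0^tg_s\,\mathrm dW_s$ solves an ordinary differential equation. Hence each noise path determines the solutions of (1) for all inputs and initial states simultaneously. Following [1], trajectories of (1) and (2) with a common input and initial state are called *associated*.

**Assumption 1.** There are a continuous rate $c_t\in\mathbb R$ and a $C^1$ positive definite matrix $M_t$ such that, for all $x,u,t$,
$$J^{\mathsf T}M_t+M_tJ+\dot M_t\preceq2c_tM_t .$$

**Assumption 2.** There are bounded measurable $\bar\sigma_t>0$ and $U_t\ge0$, and a deterministic input $u^\circ$, such that, for all $x,u,t$,
$$g_t^{\mathsf T}M_tg_t\preceq\bar\sigma_t^2I,\qquad \|f(x,u,t)-f(x,u_t^\circ,t)\|_{M_t}\le U_t .$$

The accumulated effects of contraction, noise and input are measured by
$$\psi_t=\int_0^tc_s\,\mathrm ds,\qquad \Psi=\int_0^T\bar\sigma_s^2e^{-2\psi_s}\,\mathrm ds,\qquad \Gamma_t=\int_0^tU_se^{-\psi_s}\,\mathrm ds .$$
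For $\delta\in(0,1)$ we abbreviate
$$\Gamma=\Gamma_T,\qquad K=n\Psi\Gamma,\qquad \nu_\delta=\sqrt{\Psi\,(n+\log(1/\delta))}.$$

For one open-loop input and one initial state, [1, Thm. 2] bounds $\|X_t-x_t\|_{M_t}$ on $[0,T]$, with probability at least $1-\delta$, by
$$e^{\psi_t}\sqrt{\frac{\Psi}{\varepsilon^2}\Big(n\log\frac1{1-\varepsilon^2}+2\log\frac1\delta\Big)}. \tag{3}$$
There $\varepsilon\in(0,1)$ is arbitrary, $g_tg_t^{\mathsf T}\preceq\sigma^2I$ and $\bar\sigma_t^2=\lambda_{\max}(M_t)\sigma^2$. This radius has order $e^{\psi_t}\nu_\delta$, and we use it only for comparison. Our first problem moves the choice of trajectory inside the probability.

**Problem 1.** Given $x^\circ\in\mathbb R^n$ and $R\ge0$, find a radius $\bar r_{\delta,t}$ of optimal order such that, on one event of probability at least $1-\delta$, the bound $\|X_t-x_t\|_{M_t}\le\bar r_{\delta,t}$ holds for all $t\le T$ and all associated trajectories with $\|x_0-x^\circ\|_{M_0}\le R$.

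Problem 1 lets the input depend on the whole noise path. To describe partial knowledge, we say that a random input has *preview* $\tau$ if it is progressively measurable for $(\mathcal F_{t+\tau})_{t\ge0}$.

**Problem 2.** For a fixed initial state, find a radius $\bar r_{\delta,t}$ of optimal order such that each input with preview $\tau$ satisfies $\mathbb P(\|X_t-x_t\|_{M_t}\le\bar r_{\delta,t},\ \forall t\le T)\ge1-\delta$.

## III. Concentration of All Associated Trajectories

In this section, we derive the upper bound for Problem 1. Martingale arguments do not apply directly, because the deviation under an anticipating input is not adapted. We therefore approximate it at every scale by a member of a finite family of adapted processes.

The lemmas of this section concern the *special case* $c_t\equiv0$, $M_t\equiv I$, with a fixed initial state. Write
$$S_t=X_t-x_t,\qquad N_t=\int_0^tg_s\,\mathrm dW_s,\qquad A_t=S_t-N_t .$$

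Assumption 1 now gives $\langle f(x,u,t)-f(x',u,t),x-x'\rangle\le0$. If $X,X'$ both solve (1), or both solve (2), with inputs $u$ and $u^\circ$, their difference is absolutely continuous. Differentiating its norm yields
$$\|X_t-X_t'\|\le\|X_s-X'_s\|+\Gamma_t-\Gamma_s,\qquad s\le t. \tag{4}$$
For two solutions with the same input, (4) holds without the $\Gamma$ terms.

For a right-continuous path $D$ of bounded variation with $D_0=0$, define the pathwise integral
$$I_t(D)=\langle D_t,N_t\rangle-\int_{(0,t]}\langle N_s,\mathrm dD_s\rangle .$$
When $D$ is adapted, this equals the Itô integral $\int_0^t\langle D_s,\mathrm dN_s\rangle$ almost surely.

The path $A$ is absolutely continuous and $\langle S,\dot A\rangle\le0$. Hence $\frac{\mathrm d}{\mathrm dt}\|A\|^2\le-2\langle N,\dot A\rangle$. Expanding $\|A_t+N_t\|^2$, we obtain for every input
$$\|S_t\|^2\le\|N_t\|^2+2I_t(A). \tag{5}$$

The approximating family comes from the predict-and-correct coding used in estimation under data-rate constraints [11].

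**Lemma 1.** For each $\epsilon>0$, there is a family of at most $25^{n\Gamma/\epsilon}$ adapted right-continuous processes $A^q$, of bounded variation and starting at zero, with the following property. For every noise path and every input, some $q$ satisfies
$$\sup_{t\le T}\|A_t-A^q_t\|\le4\epsilon,\qquad \operatorname{TV}(A^q)\le4\Gamma+LT\Big(\sup_{t\le T}\|S_t\|+4\epsilon\Big),$$
where $L=\sup\|J\|$ and $\operatorname{TV}$ denotes total variation.

*Proof.* For integers $1\le i<\Gamma/\epsilon$, let $t_i$ be the first time at which $\Gamma_t=i\epsilon$. Let $\mathcal N$ be a $1$-net of the centered ball of radius $2$, with $|\mathcal N|\le5^n$. A word $q$ assigns a pair $(q_i,q_i')\in\mathcal N^2$ to each $t_i$.

Let $X^q$ and $x^q$ start at $x_0$, follow (1) and (2) with input $u^\circ$, and jump by $\epsilon q_i$ and $\epsilon q_i'$ at $t_i$. For each word, $A^q=X^q-x^q-N$ is adapted.

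Given a noise path and an input, we choose the word inductively. If $\|X-X^q\|$ and $\|x-x^q\|$ are at most $\epsilon$ at the start of a block, then (4) keeps them at most $2\epsilon$ throughout it. A suitable pair in $\mathcal N^2$ restores the bound $\epsilon$ at the next jump. This proves the first inequality. The second holds because each jump of $A^q$ has norm at most $4\epsilon$, and $\|\dot A^q\|\le L\|X^q-x^q\|$ between jumps. ∎

The size of the family does not depend on $L$. We combine these families across scales by Dudley's chaining method [12].

The martingale inequality we need is the following. Let $D$ be adapted and càdlàg, and let $b,z>0$. With probability at least $1-e^{-z}$,
$$\int_0^t\langle D_s,\mathrm dN_s\rangle\le b\sqrt{2\Psi z}\quad\text{for all } t\le T\text{ with }\sup_{s\le t}\|D_s\|\le b. \tag{6}$$
Indeed, the integral stopped when $\|D\|$ first exceeds $b$ has quadratic variation at most $b^2\Psi$, so the exponential martingale inequality applies.

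**Lemma 2.** Let $\hat S$ be a continuous adapted process, and let $b>0$ and $\delta\in(0,1)$. On an event of probability at least $1-\delta$,
$$\|S_t\|^2\le n\Psi+2\int_0^t\langle\hat S_s,\mathrm dN_s\rangle+130\sqrt{Kb}+20\,b\,\nu_\delta \tag{7}$$
holds for every input and every $t\le T$ such that $\sup_{s\le t}\|S_s-\hat S_s\|\le b$.

*Proof.* Put $H=\hat S-N$. For $j\ge0$, let $\mathcal A_j$ be the family of Lemma 1 with $\epsilon=2^{-j-2}b$. Define the sets of differences $\mathcal D_0=\mathcal A_0-H$ and $\mathcal D_j=\mathcal A_j-\mathcal A_{j-1}$ for $j\ge1$. Since $6\log25<20$, we have $\log|\mathcal D_j|\le20\cdot2^jn\Gamma/b$.

Apply (6) to each member of $\mathcal D_j$, with threshold $3\cdot2^{-j}b$ and
$$z_j=20\cdot2^jn\Gamma/b+\log(1/\delta)+(j+1)\log2 .$$
The total failure probability is at most $\sum_j2^{-j-1}\delta=\delta$. We work on the complementary event. We also discard the null set on which the pathwise and Itô integrals differ for one of the countably many $A^q$.

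Fix an input and a time $t$ as in the statement, and let $A^j\in\mathcal A_j$ be the approximation given by Lemma 1. Then $\|A-A^j\|\le2^{-j}b$ and $\|A-H\|\le b$ on $[0,t]$. Thus $A^0-H$ and all the $A^j-A^{j-1}$ respect their thresholds up to time $t$.

We claim that $I_t(A^j)\to I_t(A)$. If $N$ is replaced by a $C^1$ path, this follows from uniform convergence. Changing $N$ by at most $\eta$ in the uniform norm changes $I_t(D)$ by at most $2\eta\operatorname{TV}(D)$. The variations of the $A^j$ are bounded uniformly in $j$, so the claim follows.

Telescoping now gives
$$\begin{aligned}
I_t(A)-\int_0^t\langle H_s,\mathrm dN_s\rangle&\le\sum_{j\ge0}3\cdot2^{-j}b\sqrt{2\Psi z_j}\\
&\le3\sqrt{40Kb}\sum_{j\ge0}2^{-j/2}+6b\sqrt{2\Psi\big(\log(1/\delta)+2\log2\big)}\\
&\le65\sqrt{Kb}+10\,b\,\nu_\delta .
\end{aligned}$$
The second line uses subadditivity of the square root and Jensen's inequality with weights $2^{-j-1}$. Itô's formula gives $\|N_t\|^2\le n\Psi+2\int_0^t\langle N_s,\mathrm dN_s\rangle$. Substituting both bounds into (5) proves (7). ∎

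We can now state the uniform concentration inequality.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. Given $R\ge0$ and $\delta\in(0,1)$, define
$$\nu_{\delta,R}=\sqrt{\Psi\Big(n+n\log\Big(1+\frac{2R}{\sqrt{n\Psi}}\Big)+\log\frac1\delta\Big)},\qquad
\bar r_{\delta,t}=e^{\psi_t}\big(23\,\nu_{\delta,R}+26\,K^{1/3}\big).$$
Then, on an event of probability at least $1-\delta$, we have $\|X_t-x_t\|_{M_t}\le\bar r_{\delta,t}$ for all $t\le T$, all inputs, and all initial states with $\|x_0-x^\circ\|_{M_0}\le R$.

*Proof.* Consider first the special case with one initial state. Set $\rho=21\nu_\delta+26K^{1/3}$, and apply Lemma 2 with $\hat S=0$ and $b=\rho$. Suppose that, on the resulting event, $\|S_t\|$ reaches $\rho$ for some input. At the first such time, dividing (7) by $\rho$ gives
$$\rho\le\frac{n\Psi}\rho+130\sqrt{\frac K\rho}+20\nu_\delta\le\frac{\nu_\delta}{21}+25.5\,K^{1/3}+20\nu_\delta<\rho .$$
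This contradiction shows that $\|S_t\|<\rho$ for all inputs and times.

Next take a $\sqrt{n\Psi}$-net of the initial ball. Apply this conclusion at each net point with failure probability $\delta(1+2R/\sqrt{n\Psi})^{-n}$, which turns $\nu_\delta$ into $\nu_{\delta,R}$. For a fixed input, both flows are nonexpansive. Moving from the net to an arbitrary initial state therefore adds at most $2\sqrt{n\Psi}\le2\nu_{\delta,R}$. This settles the special case.

For general $c_t$ and $M_t$, multiply the state by $\Theta_t=e^{-\psi_t}M_t^{1/2}$, extending the scaling in [1]. The new drift has Jacobian $\tilde J=(\dot\Theta_t+\Theta_tJ)\Theta_t^{-1}$, and
$$\Theta_t^{\mathsf T}(\tilde J+\tilde J^{\mathsf T})\Theta_t=e^{-2\psi_t}\big(J^{\mathsf T}M_t+M_tJ+\dot M_t-2c_tM_t\big)\preceq0 .$$
The bounds in Assumption 2 become $e^{-\psi_t}\bar\sigma_t$ and $e^{-\psi_t}U_t$. The new system is thus in the special case, with the same $\Psi$, $\Gamma_t$ and $R$. The identity $\|X_t-x_t\|_{M_t}=e^{\psi_t}\|\Theta_t(X_t-x_t)\|$ completes the proof. ∎

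With this radius, the set-erosion method of [3] certifies safety for any joint law of the input, the initial state and the noise.

Neither of the new terms is needed when $n=1$. In the special case we then have $S\dot A\le0$, so $|A|$ cannot increase while it exceeds $\sup_t|N_t|$. Hence $|S_t|\le2\sup_t|N_t|$ for all associated trajectories.

## IV. Concentration under Limited Preview

### A. Prediction-Based Concentration Inequality

When the preview is short, the deviation can be predicted accurately without anticipation. The prediction error is governed by
$$\gamma=\max_{t\le T}\big(\Gamma_t-\Gamma_{(t-\tau)_+}\big).$$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. Fix an initial state and an input with preview $\tau$. Then, with probability at least $1-\delta$, for all $t\le T$,
$$\|X_t-x_t\|_{M_t}\le e^{\psi_t}\Big(\sqrt{8\Psi\log(2/\delta)}+\sqrt{n\Psi+46\,\gamma\,\nu_{\delta/2}+184\sqrt{K\gamma}}\Big). \tag{8}$$

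*Proof.* By the same scaling, it suffices to treat the special case. The argument works with any positive upper bound in place of $\gamma$, so $\gamma=0$ follows by a limit.

For each $t$, restart (1) and (2) at time $(t-\tau)_+$ from their actual states, and run them until $t$ with input $u^\circ$. Let $\hat S_t$ be the difference of the endpoints. The restart states are $\mathcal F_t$-measurable, so $\hat S$ is adapted. It is continuous, and (4) gives $\|S_t-\hat S_t\|\le2\gamma$.

Denote the two summands in the bracket of (8) by $\beta_1$ and $\beta_2$, and put $\rho=\beta_1+\beta_2$. Apply Lemma 2 with $b=2\gamma$, and apply (6) to $\hat S$ with threshold $\rho+2\gamma$, each with failure probability $\delta/2$. If $\|S_t\|$ reached $\rho$, then at the first such time
$$\rho^2\le n\Psi+(\rho+2\gamma)\beta_1+130\sqrt{2K\gamma}+40\gamma\nu_{\delta/2}\le\beta_1\rho+\beta_2^2<\rho^2,$$
which is impossible. ∎

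If $\gamma\le K^{1/3}$, then $\gamma\le(K\gamma)^{1/4}$, and (8) is at most $Ce^{\psi_t}(\nu_\delta+(K\gamma)^{1/4})$. Otherwise we use Theorem 1. Problem 2 therefore admits the radius
$$Ce^{\psi_t}(\nu_\delta+\kappa),\qquad \kappa=\min\{K^{1/3},(K\gamma)^{1/4}\}. \tag{9}$$

### B. Refinement for Strongly Contracting Systems

Like (3), these radii are wasteful at early times when the rate is negative and $T$ is large. A union bound over horizons, in the spirit of [1], [3], removes this defect.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold with $c_t\equiv-\alpha<0$, $\bar\sigma_t\equiv\bar\sigma$ and $U_t\equiv U$, and fix an initial state. With probability at least $1-\delta$, for all inputs and all $t\le T$,
$$\|X_t-x_t\|_{M_t}\le C\Big[\bar\sigma\sqrt{\frac{n+\log(\lceil\alpha T\rceil/\delta)}{\alpha}}+\Big(\frac{n\bar\sigma^2U}{\alpha^2}\Big)^{1/3}\Big].$$
For a single input with preview $\tau$, the last term can be replaced by its minimum with $(n\tau)^{1/4}(\bar\sigma U/\alpha)^{1/2}$.

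*Proof.* For $k=1,\dots,\lceil\alpha T\rceil$, apply Theorem 1, or (9), on the horizon $\min(k/\alpha,T)$ with failure probability $\delta/\lceil\alpha T\rceil$. On this horizon,
$$\Psi\le\frac{e^{2k}\bar\sigma^2}{2\alpha},\qquad \Gamma\le\frac{e^kU}{\alpha},\qquad \gamma\le e^kU\tau .$$
Use the resulting bound only for $t\ge(k-1)/\alpha$, where $e^{\psi_t}\le e^{1-k}$. The factors $e^k$ cancel. ∎

A preview of up to $n\bar\sigma^2/U^2$ thus leaves the order of the tube unchanged. This tolerance decreases as the noise becomes smaller.

## V. Tightness of the Concentration Inequalities

In this section, we show that the new terms are necessary. Fix $\sigma,U,T>0$ and $n\ge2$. Let $\mathcal C$ be the class of systems with $g_t\equiv\sigma I$ that satisfy Assumptions 1 and 2 with $M_t\equiv I$, $c_t\equiv0$, $\bar\sigma_t\equiv\sigma$ and $U_t\equiv U$. For this class,
$$\Psi=\sigma^2T,\qquad\Gamma=UT,\qquad\gamma=U\min(\tau,T).$$

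### A. Lower Bound for Inputs

Contraction forbids the drift to lengthen the deviation, but allows it to turn the deviation, as in [10]. In our construction, the input selects a turn toward the next noise increment.

Call a map *realizable* if it is a locally uniform limit of time-one maps of flows $\dot x=-\nabla V(x,t)$. Here $V$ must be piecewise constant in $t$, and smooth and convex in $x$ with bounded Hessian. Realizable maps are $1$-Lipschitz, include all translations, and are closed under composition and pointwise limits.

The projection $\Pi$ onto a nonempty closed convex set is realizable. Indeed, half the squared distance to the set is convex, with Lipschitz gradient $x-\Pi x$. Its flow is $\Pi x+e^{-t}(x-\Pi x)$, which can be sped up at will, and mollification makes the potential smooth.

We write points as $(s,y)\in\mathbb R\times\mathbb R^{n-1}$.

**Lemma 3.** Let $0<a<\rho$ and $\phi=\arcsin(a/\rho)$, and put $[s]=\min(s_+,\rho)$. There are realizable maps $P,Q$ such that
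$$\begin{aligned}
P(0,y)&=0&&\text{for all }y,\\
P(s,y)&=[s]\,\big(\cos\phi,\ \sin\phi\;y/\|y\|\big)&&\text{if }\|y\|\ge a,\\
Q(s,y)&=\big(\|(s_+,y)\|,\ 0\big)&&\text{for all }(s,y).
\end{aligned}$$

*Proof.* For $Q$, project successively onto the circular cones around the positive $s$-axis with half-angles $\frac\pi2(1-j/k)$, $j=0,\dots,k$. The first projection replaces $s$ by $s_+$. Each later one multiplies the norm by a factor in $[\cos\frac\pi{2k},1]$, and the last one lands on the axis. Letting $k\to\infty$ gives $Q$.

For $P$, first project onto the cylinder $\{0\le s\le\rho,\ \|y\|\le a\}$. Then project successively onto the convex sets
$$\{\|y\|\le a-(\rho-s)\tan\phi_j\},\qquad\phi_j=j\phi/k,\quad j=1,\dots,k .$$
By rotational symmetry, we may work in the half-plane of $(s,\|y\|)$. Use the polar coordinates
$$(s,\|y\|)=(\rho,a)-\ell\,(\cos\beta,\sin\beta),\qquad\ell\ge0,\quad0\le\beta\le\pi/2 .$$
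Step $j$ fixes a point with $\beta\ge\phi_j$. Otherwise, it sets the angle to $\phi_j$ and replaces $\ell$ by
$$\min\{\ell\cos(\phi_j-\beta),\ a/\sin\phi_j\}.$$
In that case $\phi_j-\beta\le\phi/k$, and $a/\sin\phi_j\ge\rho$. By the Arzelà–Ascoli theorem, the composite maps converge along a subsequence as $k\to\infty$.

A point with $\|y\|\ge a$ leaves the cylinder projection with $\beta=0$ and $\ell=\rho-[s]$. Its limit has $\beta=\phi$ and the same $\ell$.

A point with $s=0$ leaves the cylinder projection with $\ell\ge\rho$, so its limit has $\ell\ge\rho$ and $\beta\ge\phi$. Since $\|y\|\ge0$ requires $\ell\sin\beta\le\rho\sin\phi$, this forces $\ell=\rho$ and $\beta=\phi$.

A final translation by $(\rho\cos\phi-\rho,0)$ gives $P$. ∎

**Theorem 3.** Let $n\ge2$, $\tau,\eta>0$ and $\lambda>1$. There is a system in $\mathcal C$ with $x_0=0$ and $f=-\nabla V(x,t)+B_tu$, where $V$ is convex in $x$, such that:

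1. $\|x_T\|\le\eta$ for every input;
2. some input with preview $\tau$ satisfies $\mathbb P\big(\|X_T\|\ge\kappa/8-\lambda\sqrt{n\Psi}\big)\ge1-\lambda^{-2}$.

*Proof.* We may assume $\kappa\ge8\sqrt{n\Psi}$, since otherwise $f=0$ works. Let $\gamma'=\min(\gamma,K^{1/3})\le\Gamma$, so that $\kappa=(K\gamma')^{1/4}$. Define
$$m=2\lceil\Gamma/\gamma'\rceil,\qquad h=\frac T{2m},\qquad a=\frac{Uh}2=\frac\Gamma{4m},\qquad\rho=\frac{(Ka)^{1/4}}4 .$$
Then $\gamma'/16\le a\le\gamma'/8$, which implies
$$\rho\ge\frac\kappa8,\qquad 2h\le\tau,\qquad\Big(\frac a\rho\Big)^4=\frac{256a^3}K\le\frac12,\qquad\frac{n\sigma^2h}{a^2}=\frac{2(n\Psi)^2}{Ka}\le\frac12. \tag{10}$$
Let $P$, $Q$ and $\phi$ be given by Lemma 3.

*A system with resets.* Divide $[0,T]$ into $m$ cycles, each with two halves of length $h$. Let $\mathcal U$ be the centered ball of radius $U$ in $\mathbb R^{n-1}$. The drift is $B_tu=(0,u)$ in first halves and zero in second halves. Apply $P$ to the state at the middle of each cycle, and $Q$ at its end. Since $P(0,y)=0$ and $Q(0)=0$, the noise-free state ends every cycle at the origin, whatever the input.

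Let $\xi_k=(\xi_k^0,\xi_k')$ and $\zeta_k=(\zeta_k^0,\zeta_k')$ be the increments of $\sigma W$ over the two halves of cycle $k$. During the first half, use the constant input
$$u=\frac1h\Big(a\frac{\zeta_k'}{\|\zeta_k'\|}-\xi_k'\Big)\quad\text{if }\|\xi_k'\|\le a,$$
and use $u=0$ otherwise. This input has norm at most $2a/h=U$ and preview $2h\le\tau$.

Let $(s_k,0)$ be the noisy state after cycle $k$. Just before $P$ acts, the state is $(s_{k-1}+\xi_k^0,y_k)$ with $\|y_k\|\ge a$. Put
$$w_k=\big(\cos\phi,\ \sin\phi\;y_k/\|y_k\|\big),\qquad\Delta_k=\langle w_k,\zeta_k\rangle .$$
Just before $Q$ acts, the state is $z=[s_{k-1}+\xi_k^0]\,w_k+\zeta_k$. The unit vector $w_k$ has positive first coordinate, so $s_k\ge\langle w_k,z\rangle$. Therefore
$$s_k\ge\min(s_{k-1}+\xi_k^0,\rho)+\Delta_k. \tag{11}$$

*Growth of $s_k$.* If $\|\xi_k'\|\le a$, then $y_k$ points along $\zeta_k'$. This has probability at least $1/2$, by (10) and Markov's inequality. Otherwise $y_k=\xi_k'$, which is independent of $\zeta_k$.

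Comparison with the $\ell_1$ norm gives $\mathbb E\|\zeta_k'\|\ge\sigma\sqrt{2(n-1)h/\pi}\ge\sigma\sqrt{nh/\pi}$. Hence $\mu=\mathbb E\Delta_k$ satisfies
$$m\mu\ge\frac{ma}{2\rho}\,\sigma\sqrt{\frac{nh}\pi}=\frac{\sqrt{2Ka/\pi}}{8\rho}\ge\rho .$$

The variables $\xi_1^0,\Delta_1-\mu,\dots,\xi_m^0,\Delta_m-\mu$ are independent and centered. Their total variance is at most $m(n+1)\sigma^2h\le\frac34n\Psi$. Let $Z$ be the largest absolute value of a sum over a final segment of this list. Iterating (11) gives
$$s_m\ge\min(m\mu,\rho)-Z=\rho-Z.$$
Kolmogorov's inequality, applied to the reversed list, yields
$$\mathbb P\big(s_m\ge\rho-0.9\lambda\sqrt{n\Psi}\big)\ge1-0.93\lambda^{-2}. \tag{12}$$

*Removing the resets.* Approximate $P$ and $Q$ by time-one maps $P'$ and $Q'$ of convex gradient flows. Run these flows, sped up by the factor $1/h'$, during the first and last $h'$ time units of each second half. Set $V=0$ at all other times. The resulting system belongs to $\mathcal C$.

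By Gronwall's inequality, the noise changes the outcome of one fast passage by at most a constant times its oscillation during that passage. The constant depends on the chosen flows, but not on $h'$. Let $h'\to0$, and then let $(P',Q')\to(P,Q)$. In this iterated limit, $X_T\to(s_m,0)$ almost surely.

Moreover, $x_T\to0$ uniformly over inputs, because all the maps are $1$-Lipschitz and the noise-free states of the reset system lie in a compact set. A sufficiently close approximation therefore satisfies claim 1. The margins in (12) give claim 2. ∎

Claim 1 shows that the loss persists when $X_T$ is compared with the entire deterministic reachable set. The constructed drift is stiff and depends on $\sigma$. For any one fixed drift, Gronwall's inequality gives a uniform radius that is linear in $\sigma$, but its coefficient depends on the Lipschitz constant.

### B. Lower Bound for Initial States

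Without an input, different initial states can still encounter different sequences of rotations. We first compute what the best sequence gains.

Divide $[0,T]$ into $m$ blocks of length $h$, put $\omega=2\pi/h$, and let $\mathbf e$ be the first coordinate vector. A *pattern* is a sequence $v=(v_1,\dots,v_m)$ with $v_k\in\{0\}\times\{\pm(n-1)^{-1/2}\}^{n-1}$. On block $k$, set $\Omega_t^v=\omega(v_k\mathbf e^{\mathsf T}-\mathbf e\,v_k^{\mathsf T})$.

**Lemma 4.** For $\alpha>0$, let $\mathrm dY_t^v=(-\alpha I+\Omega_t^v)Y_t^v\,\mathrm dt+\sigma\,\mathrm dW_t$ with $Y_0^v=0$. For every $\lambda>0$, with probability at least $1-e^{-\lambda^2/2}$,
$$\max_v\,\langle\mathbf e,Y_T^v\rangle\ge\sigma\sqrt{\frac{(n-1)h}\pi}\sum_{k=1}^me^{-\alpha kh}-\lambda\sigma\sqrt{\frac{1-e^{-2\alpha T}}{2\alpha}}. \tag{13}$$
The maximizing $v_k$ depends only on the noise increments in block $k$.

*Proof.* Each block performs one full turn. Writing $k(t)$ for the block containing $t$, we get
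$$\langle\mathbf e,Y_T^v\rangle=\sigma\int_0^Te^{-\alpha(T-t)}\big\langle\cos(\omega t)\,\mathbf e+\sin(\omega t)\,v_{k(t)},\ \mathrm dW_t\big\rangle .$$
The cosine part is centered and does not depend on $v$. The best $v_k$ copies the signs of the last $n-1$ coordinates of $\sigma\int_{\text{block }k}e^{-\alpha(T-t)}\sin(\omega t)\,\mathrm dW_t$. Each of these coordinates has mean absolute value at least $\sigma e^{-\alpha(m-k+1)h}\sqrt{h/\pi}$. The expected maximum is thus at least the first term in (13).

A maximum of centered jointly Gaussian variables with variances at most $\varsigma^2$ falls more than $\lambda\varsigma$ below its mean with probability at most $e^{-\lambda^2/2}$ [13, Thm. 5.8]. Here $\varsigma^2=\sigma^2(1-e^{-2\alpha T})/(2\alpha)$. ∎

We now place all patterns in one vector field, using logarithmic spirals of the kind considered by John [14].

**Theorem 4.** Let $n\ge2$, let $m\ge1$ be an integer, and let $R\ge e^{7m}\sqrt{n\Psi}$. There is a system in $\mathcal C$ without input such that, for every $\lambda>0$,
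$$\mathbb P\Big(\sup_{\|x_0\|\le R}\ \sup_{t\le T}\|X_t-x_t\|\ge\tfrac17\sqrt{mn\Psi}-\lambda\sqrt\Psi\Big)\ge1-e^{-\lambda^2/2}.$$

*Proof.* Set $\alpha=1/T$, $\rho=\frac17\sqrt{mn\Psi}$ and $\rho'=e^{4m}\rho$. Since $4>\pi$, there is a smooth $\chi$ that equals $1$ on $[0,\rho]$, vanishes on $[\rho',\infty)$, and satisfies $|r\chi'(r)|\le1/(\pi m)$.

The centered ball of radius $6\cdot2^m\rho'\le R$ contains $2^{mn}$ points at mutual distance at least $6\rho'$. Assign a distinct point $p^v$ to each of the $2^{m(n-1)}$ patterns. Put $p^v_t=e^{-\alpha t}p^v$ and
$$f(x,t)=-\alpha x+\sum_v\chi(\|x-p_t^v\|)\,\Omega_t^v(x-p_t^v).$$
The summands have disjoint supports, because $6/e>2$.

For a skew matrix $\Omega$ of norm $\omega$, the map $z\mapsto\chi(\|z\|)\Omega z$ has Jacobian $\chi\Omega+\chi'\,\Omega zz^{\mathsf T}/\|z\|$. Since $\Omega z\perp z$, the symmetric part has norm at most
$$\tfrac12\,\omega\,\|z\|\,|\chi'(\|z\|)|\le\frac{\omega}{2\pi m}=\alpha.$$
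Hence the system belongs to $\mathcal C$.

Starting from $x_0=p^v$, we have $x_t=p_t^v$, and $X_t-x_t$ equals $Y_t^v$ until its norm reaches $\rho$. Thus $\sup_t\|X_t-x_t\|\ge\min(\rho,\|Y_T^v\|)$. The first term in (13) is at least $e^{-1}\sqrt{mn\Psi/(2\pi)}\ge\rho$, and the subtracted term is at most $\lambda\sqrt\Psi$. Lemma 4 completes the proof. ∎

Together, the four theorems solve both problems on $\mathcal C$.

**Corollary 2.** Let $n\ge2$, $\delta\le1/2$ and $0<\tau\le T$. Let $r_1$ and $r_2$ be the smallest constant radii that are valid for every system in $\mathcal C$ in Problems 1 and 2, respectively. Then
$$r_1\asymp\sigma\sqrt{T\Big(n\log\Big(2+\frac R{\sigma\sqrt{nT}}\Big)+\log\frac1\delta\Big)}+(n\sigma^2UT^2)^{1/3},$$
$$r_2\asymp\sigma\sqrt{T\Big(n+\log\frac1\delta\Big)}+\min\big\{(n\sigma^2UT^2)^{1/3},\ (n\tau)^{1/4}(\sigma UT)^{1/2}\big\}.$$

*Proof.* The upper bounds are Theorem 1 and (9). For the lower bounds, we translate the initial state or the center $x^\circ$ to the origin.

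Taking $f=0$ and using the quantiles of $\|\sigma W_T\|$ gives $r_1,r_2\ge\nu_\delta/C$. Theorem 3 with $\lambda=2$ and $\eta\to0$ gives $r_1,r_2\ge\kappa/8-2\sqrt{n\Psi}$.

For $r_1$ we may take $\tau=T$. Then either $\kappa=K^{1/3}$, or $\Gamma<K^{1/3}$ and hence $K^{1/3}<\sqrt{n\Psi}$. Finally, Theorem 4 with $\lambda=2$ gives $r_1\ge\frac17\sqrt{mn\Psi}-2\sqrt\Psi$ whenever $m=\lfloor\frac17\log(R/\sqrt{n\Psi})\rfloor$ is positive. The subtracted terms are absorbed by the bound $\nu_\delta/C$. ∎

The restriction to additive noise cannot simply be dropped. Consider
$$\mathrm dX^1=u\,\mathrm dt,\qquad\mathrm dX^2=\sigma\sin(\omega X^1)\,\mathrm dW,\qquad|u|\le1,\quad X_0=0.$$
The stochastic integral is defined pathwise, because its integrand is Lipschitz in time. Choosing $u=\pm1$ on each block makes this integrand $\pm\sigma\sin(\omega t)$. As in Lemma 4, the best signs give $X_T^2$ the mean $\sigma T/\sqrt{\pi h}$, with fluctuations of order at most $\sigma\sqrt T$, while $x_T^2=0$. Letting $h\to0$ shows that no radius depending only on $n,\Psi,\Gamma$ and $\delta$ covers state-dependent noise.

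## VI. Case Study

We illustrate the effect of preview on the planar system
$$\mathrm dX_t=\begin{pmatrix}-1&-u_t\\u_t&-1\end{pmatrix}X_t\,\mathrm dt+\sigma\,\mathrm dW_t,\qquad X_0=0,\quad|u_t|\le\omega .$$
It describes a stable tracking error in a frame that turns at rate $u_t$. Assumption 1 holds with $M_t=I$ and $c_t=-1$, and $x_t\equiv0$ for every input.

Take $T=2.5$, $\delta=10^{-4}$ and $\varepsilon=0.9$, the values used in [1]. For each open-loop input, (3) certifies $\|X_T\|\le3.66\sigma$ with probability at least $99.99\%$, regardless of $\omega$.

Now let $h=0.005$ and $\omega=2\pi/h$. The maximizing pattern of Lemma 4 is an input with values $\pm\omega$ and preview $h$. The first term of (13) exceeds $7.30\sigma$, and the second is below $0.705\lambda\sigma$. Taking $\lambda=5$ gives
$$\mathbb P\big(\|X_T\|>3.77\sigma\big)\ge1-e^{-12.5}>99.999\% .$$
With this fast turning rate, a preview of $0.5\%$ of the time constant makes a violation of the open-loop tube nearly certain.

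In this example the input bound of Assumption 2 holds only locally, with $U=\omega\rho$ on the ball of radius $\rho$. For large $\omega$, the attained distance $\rho$ is of order $\sigma\sqrt\omega$. Thus $\rho^3$ is of order $\sigma^2U$, the same relation as in Corollary 1.

## VII. Conclusion

We obtained probabilistic tubes that hold for all inputs and a ball of initial states at once, under time-varying contraction, additive noise and inputs of bounded effect. Uniformity over initial states costs a logarithmic factor in the dimension. Uniformity over inputs adds a term of order $\sigma^{2/3}$, which a limit on the preview can reduce. For $n\ge2$, constant coefficients and rate zero, these orders are optimal in the worst case over drifts. The numerical constants were not optimized, and optimality for every individual time-varying profile is not claimed.
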